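# A short proof of asymptotic normality for rescaled federated averaging

Claude

*Autonomous unpublished manuscript*

**Public summary**

■ One telescoping identity reduces rescaled federated averaging to a sum of IID vectors.

■ A sign argument turns the same identity into the functional limit theorem.

■ The published covariance omits a client sampling term. We compute it and determine when it vanishes.

**Abstract:** Wang, Cui and Xu stated a central limit theorem, and a functional version of it, for rescaled federated averaging with unequal numbers of local iterations and partial participation. We give a short, self-contained proof that needs only second moments and uses neither products of matrices nor a martingale limit theorem. The statement requires one correction. Under uniform client sampling, the published covariance is right exactly when all clients participate or all local risks have the same minimizer. We prove both theorems with the correct covariance, in the whole original setting and under weaker assumptions. A two-client example shows that the correction cannot be avoided.

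**Keywords:** federated learning; asymptotic normality; partial participation; Polyak–Ruppert averaging

## 1 Introduction

In federated learning, $N$ clients fit a common parameter while keeping their data. Client $i$ observes independent and identically distributed (IID) samples from $\rho_i$ and has risk $R_i(\theta)=\mathbb E_{z^i\sim\rho_i}l_i(\theta;z^i)$. The target is the minimizer $\theta^*\in\mathbf R^p$ of

$$R(\theta)=\sum_{i=1}^Np_iR_i(\theta),\qquad p_i>0,\quad \sum_{i=1}^Np_i=1 .$$

Federated averaging (FedAvg) [1] alternates local stochastic gradient descent (SGD) with aggregation. If the numbers $E_i$ of local iterations differ, the updates must be rescaled to preserve the target [2].

The main theorem of Wang, Cui and Xu [3, Theorem 2] concerns the average $\bar\theta_T$ of the first $T$ iterates of rescaled FedAvg. It asserts that

$$\sqrt T(\bar\theta_T-\theta^*)\xrightarrow{\rm d}N_p\Big(0,\frac1\nu H^{-1}S^*H^{-1}\Big),\qquad S^*=\sum_{i=1}^N\frac{p_i^2}{E_i}S_i .\tag{1}$$

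Here $\nu$ is the participation rate, $H=\nabla^2R(\theta^*)$, and $S_i=\operatorname{Cov}\nabla l_i(\theta^*;z^i)$. Their Theorem 4 is the functional form of this statement.

As printed, Eq. (1) is false in general, because it omits the variance caused by choosing clients at random. This source of error is familiar from convergence bounds for FedAvg [4]. We prove the corrected theorem, which gives Eq. (1) in every case where Eq. (1) is true.

Limit theory for averaged SGD begins with Ruppert [5] and Polyak and Juditsky [6], and its proofs mainly follow two routes. The first solves the linearized recursion, estimates weighted sums of products of the matrices $I-\eta_tH$, and applies a martingale central limit theorem (CLT). Lee et al. [7] obtained a functional CLT in this way. Li et al. [8], the closest predecessor of Ref. [3], did so for local SGD with full participation and $2+\delta$ moments. The recent quantitative theorem of Li, Liang and Zhang [9] also uses matrix products and more than two moments. Wei et al. [10] split SGD into three auxiliary recursions and prove tightness for the leading one.

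The second route is shorter: divide the recursion by the learning rate and sum by parts. Bach and Moulines [11] combined this step with a comparison to the gradients at $\theta^*$ to bound the mean squared error. Godichon-Baggioni [12] used it with a martingale CLT. Moayedikia [13] used it under second moments for compressed federated SGD, with one local iteration and full participation. This route leaves the boundary term $(\theta_T-\theta^*)/\eta_T$. That term is easily bounded at one time, but a functional theorem needs its maximum over all times.

We take summation by parts and the comparison at $\theta^*$ from these works, and our mean square induction is standard. For ordinary SGD, our proof of the endpoint CLT is a version of that known argument. The contributions are as follows.

First, we reduce all federated features of the algorithm to two inequalities about one round. One identity and the IID CLT then give asymptotic normality. There is no need to establish almost sure convergence, convergence of conditional covariances, or a Lindeberg condition.

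Second, we arrange the identity so that the maximum of the boundary term is controlled by looking back to its last change of sign. This device is familiar from Lindley's queueing recursion [14]. Here it replaces the uniform estimates for matrix-weighted sums and requires no extra moments.

Third, we correct the covariance and show how to recenter $\bar\theta_T$ so that the law in Eq. (1) is recovered.

Section 2 defines the algorithm, Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. Complete proofs follow in the supporting information. They use no result of Ref. [3], whose online supplement we have not consulted.

## 2 Problem formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. The letter $C$ denotes constants that may change from line to line but do not depend on $t$ or $T$.

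The samples $z^i_{t,k}\sim\rho_i$, for $t\ge0$ and $0\le k<E_i$, are mutually independent. The sets $\mathcal S_t$ of participating clients are IID and independent of the samples. As in Ref. [3, Section 3.2], every client satisfies $\mathbb P(i\in\mathcal S_t)=\nu\in(0,1]$. The main example is *uniform sampling*, in which $\mathcal S_t$ is a uniformly chosen subset of size $\nu N$.

Starting from a fixed $\theta_0$, rescaled FedAvg [3, Algorithm 1] computes

$$\theta^i_{t,0}=\theta_t,\qquad \theta^i_{t,k+1}=\theta^i_{t,k}-\eta_t\nabla l_i(\theta^i_{t,k};z^i_{t,k}),$$

$$\theta_{t+1}=\theta_t+\frac1\nu\sum_{i\in\mathcal S_t}\frac{p_i\bar E}{E_i}(\theta^i_{t,E_i}-\theta_t),\qquad \bar\theta_T=\frac1T\sum_{t=1}^T\theta_t,$$

where $\bar E$ is the mean of the $E_i$. We define the local iterates for unselected clients too, which does not affect the algorithm. Throughout, $\eta_t=\beta t^{-\alpha}$ for $t\ge1$, with $\alpha\in(1/2,1)$ and arbitrary $\beta,\eta_0>0$.

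Put $x_t=\theta_t-\theta^*$, $\gamma_t=\bar E\eta_t$, and $w_{t,i}=p_i\mathbb I(i\in\mathcal S_t)/\nu$. One round is then

$$x_{t+1}=x_t-\gamma_tG_t,\qquad G_t=\sum_{i=1}^N\frac{w_{t,i}}{E_i}\sum_{k=0}^{E_i-1}\nabla l_i(\theta^i_{t,k};z^i_{t,k}).\tag{2}$$

We compare $G_t$ with the same expression evaluated at the optimum:

$$\xi_t=\sum_{i=1}^N\frac{w_{t,i}}{E_i}\sum_{k=0}^{E_i-1}\nabla l_i(\theta^*;z^i_{t,k}).$$

The vectors $\xi_t$ are IID with mean $\nabla R(\theta^*)=0$.

**Remark.** If $\nu N$ is not an integer and $\lfloor\nu N\rfloor\ge1$ clients are drawn uniformly, all results hold with $\nu'=\lfloor\nu N\rfloor/N$ in place of $\nu$. One simply absorbs $\nu'/\nu$ into $\gamma_t$. Ref. [3] also mentions drawing clients with probabilities $p_i$. If this produces unequal inclusion probabilities $\pi_i$, the mean update follows $\sum_ip_i\pi_iR_i$, whose minimizer is generally not $\theta^*$. This is why we use the equal-probability convention of their Section 3.2.

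## 3 Theoretical results

The following assumptions are in force for all results.

**Assumption 1.** For every $i$ and $\theta$, $\mathbb E\nabla l_i(\theta;z^i)=\nabla R_i(\theta)$. Moreover, $\|\nabla l_i(\theta^*;z^i)\|_2<\infty$.

**Assumption 2.** The risk $R$ is $\mu$-strongly convex, and for all $i,\theta,\theta'$,

$$\|\nabla l_i(\theta;z^i)-\nabla l_i(\theta';z^i)\|_2\le L\|\theta-\theta'\|.$$

**Assumption 3.** On some ball $\|\theta-\theta^*\|<\delta_1$, the risk $R$ is twice differentiable and $\|\nabla^2R(\theta)-H\|\le L'\|\theta-\theta^*\|$.

These follow from the setting and Assumptions 1–4 of Ref. [3]. We do not assume their bound on gradients along the path, their covariance continuity condition, their $2+\delta_2$ moments, or their restriction $\beta>2/\mu$.

### 3.1 Statistical properties

**Theorem 1.** For all $t\ge0$, $\mathbb E\|\theta_t-\theta^*\|^2\le C\gamma_t$.

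To state the main theorem, let $g_i=\nabla R_i(\theta^*)$ and

$$D=\operatorname{Cov}\Big(\sum_{i=1}^Nw_{0,i}g_i\Big),\qquad \Sigma=\frac1\nu S^*+D .$$

**Theorem 2.** For $T\ge1$,

$$\mathbb E\Big\|\sqrt T(\bar\theta_T-\theta^*)+\frac1{\sqrt T}H^{-1}\sum_{t=0}^{T-1}\xi_t\Big\|\le C\big(T^{(\alpha-1)/2}+T^{1/2-\alpha}\big),\tag{3}$$

and, as $T\to\infty$,

$$\sqrt T(\bar\theta_T-\theta^*)\xrightarrow{\rm d}N_p(0,H^{-1}\Sigma H^{-1}).$$

**Corollary 1.** Eq. (1) holds if and only if $D=0$. Under uniform sampling with $N\ge2$,

$$D=\frac{1-\nu}{\nu}\,\frac N{N-1}\sum_{i=1}^Np_i^2g_ig_i^\top .$$

In that case, Eq. (1) holds if and only if $\nu=1$ or $g_1=\dots=g_N=0$.

Thus differences between the local minimizers leave no additional term under full participation, in agreement with Ref. [8]. They do leave one when clients are sampled.

### 3.2 Consequences for the plug-in method

A plug-in interval centered at $\bar\theta_T$ should include an estimate of $D$. Alternatively, the server can remove the sampling term, since it knows how often each client was selected. Let $\bar w_{T,i}=T^{-1}\sum_{t<T}w_{t,i}$.

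**Corollary 2.** If $\hat H\to H$ and $\hat g_i\to g_i$ in probability, then

$$\tilde\theta_T=\bar\theta_T+\hat H^{-1}\sum_{i=1}^N(\bar w_{T,i}-p_i)\hat g_i$$

satisfies Eq. (1) in place of $\bar\theta_T$.

This is a control variate applied after training. SCAFFOLD [15] uses control variates during training for a related purpose.

### 3.3 Functional limit

Random scaling [7, 8] relies on the limit of the whole partial sum path. The next result is Theorem 4 of Ref. [3] with the same correction.

**Theorem 3.** Let $B_p$ be standard $p$-dimensional Brownian motion. In the Skorokhod space of $\mathbf R^p$-valued paths on $[0,1]$,

$$\frac1{\sqrt T}\sum_{t=1}^{\lfloor rT\rfloor}(\theta_t-\theta^*)\xrightarrow{\rm d}H^{-1}\Sigma^{1/2}B_p(r).$$

The correction changes only the matrix multiplying $B_p$, which random scaling does not need to estimate.

## 4 A two-client example

Take $p=1$, $N=2$, $p_1=p_2=1/2$, and $E_1=E_2=1$. Select one client uniformly in each round, so that $\nu=1/2$. All the sampling conventions in Section 2 agree here. Let

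$$l_i(\theta;z)=\tfrac12(\theta-z)^2,\qquad \rho_1=N(1,1),\qquad \rho_2=N(-1,1),\qquad \beta=3 .$$

Then $\theta^*=0$, $H=S_1=S_2=1$, $g_1=-1$, and $g_2=1$.

Every hypothesis of Ref. [3, Theorem 2] holds. The losses are quadratic with $\mu=L=1$, and the gradient noise is $N(0,1)$ at every $\theta$. The second moments of the gradients along the path are bounded by Theorem 1.

Eq. (1) predicts limiting variance $1$, whereas Theorem 2 gives $2$. As an independent check, the algorithm here is $\theta_{t+1}=\theta_t-\eta_t(\theta_t-z_t)$, where the $z_t$ are IID from $(\rho_1+\rho_2)/2$. This mixture has variance $2$, so the classical theorem [6] also gives $2$. A nominal 95% interval based on Eq. (1) has limiting coverage $\mathbb P(|N(0,2)|\le1.96)\approx0.834$.

## 5 Conclusions

Up to a negligible error, the averaged rescaled FedAvg estimate is a sample mean of IID vectors, one for each round. Their covariance has a part due to the data and a part due to client selection. A single identity, Eq. (9) below, yields both the ordinary and the functional limit theorem under second moments.

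## Supporting information

Besides elementary inequalities and Slutsky's lemma, we use two classical facts.

* **Doob's inequality.** A square-integrable martingale satisfies $\mathbb E\max_{n\le T}\|M_n\|^2\le4\,\mathbb E\|M_T\|^2$.
* **The IID CLT and Donsker's theorem** [16, 17]. Let $Z_n$ be the partial sums of centered IID vectors with finite covariance $\Sigma$. Then $Z_T/\sqrt T\xrightarrow{\rm d}N_p(0,\Sigma)$ and $Z_{\lfloor rT\rfloor}/\sqrt T\xrightarrow{\rm d}\Sigma^{1/2}B_p(r)$. Also, for each $\epsilon>0$,

$$\lim_{q\to\infty}\limsup_{T\to\infty}\mathbb P\Big(\max_{j,n\le T,\ |n-j|\le T/q}\|Z_n-Z_j\|>\epsilon\sqrt T\Big)=0.\tag{4}$$

Of these, Theorem 2 needs only the IID CLT.

Write $e_t=\|x_t\|_2$, and let $\mathbb E_t$ denote expectation given rounds $0,\dots,t-1$. By Jensen's inequality, each $\nabla R_i$ is $L$-Lipschitz. The matrix $H$ is symmetric with eigenvalues in $[\mu,L]$. For all $x\in\mathbf R^p$,

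$$\langle x,\nabla R(\theta^*+x)\rangle\ge\mu\|x\|^2,\qquad \|\nabla R(\theta^*+x)-Hx\|\le C\|x\|^2.\tag{5}$$

The first inequality is strong convexity. The second follows from Assumption 3 if $\|x\|<\delta_1$. Otherwise its left side is at most $2L\|x\|\le2L\|x\|^2/\delta_1$.

### S1 Proof of Theorem 1

We first show that, if $e_t<\infty$,

$$\|G_t-\xi_t\|_2\le C(e_t+\gamma_t),\qquad \|\mathbb E_tG_t-\nabla R(\theta_t)\|_2\le C\gamma_t(1+e_t).\tag{6}$$

Fix $i$ and put $d_k=\|\theta^i_{t,k}-\theta_t\|_2$. Since $z^i_{t,k}$ is independent of $\theta^i_{t,k}$, Assumption 2 gives

$$\|\nabla l_i(\theta^i_{t,k};z^i_{t,k})-\nabla l_i(\theta^*;z^i_{t,k})\|_2\le L(d_k+e_t).\tag{7}$$

Hence $d_{k+1}\le(1+L\eta_t)d_k+C\eta_t(1+e_t)$. As $d_0=0$, $k\le E_i$, and $\eta_t$ is bounded, we get $d_k\le C\gamma_t(1+e_t)$. Summing Eq. (7) and using $w_{t,i}\le1/\nu$ proves the first bound in Eq. (6). The second follows from the bound on $d_k$, because $\nabla R_i$ is Lipschitz and independence gives

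$$\mathbb E_tG_t-\nabla R(\theta_t)=\sum_{i=1}^N\frac{p_i}{E_i}\sum_{k=0}^{E_i-1}\mathbb E_t\big[\nabla R_i(\theta^i_{t,k})-\nabla R_i(\theta_t)\big].$$

In particular $\|G_t\|_2\le C(1+e_t)$, so every $e_t$ is finite by induction. Squaring Eq. (2) and applying Eqs. (5) and (6) gives a constant $C_1$ such that

$$e_{t+1}^2=e_t^2-2\gamma_t\mathbb E\langle x_t,\mathbb E_tG_t\rangle+\gamma_t^2\|G_t\|_2^2\le(1-2\mu\gamma_t)e_t^2+C_1\gamma_t^2(1+e_t^2).$$

We have $\gamma_t\to0$ and $1-\gamma_{t+1}/\gamma_t\le\alpha/t=o(\gamma_t)$. So there is $t_0$ such that, for $t\ge t_0$,

$$C_1\gamma_t\le\mu,\qquad \mu\gamma_t\le1,\qquad \gamma_t(1-\mu\gamma_t/2)\le\gamma_{t+1}.$$

Choose $M\ge2C_1/\mu$ with $e_t^2\le M\gamma_t$ for all $t\le t_0$. If this bound holds at some $t\ge t_0$, then

$$e_{t+1}^2\le(1-\mu\gamma_t)M\gamma_t+C_1\gamma_t^2\le M\gamma_t(1-\mu\gamma_t/2)\le M\gamma_{t+1}.\qquad\square$$

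### S2 Proof of Theorem 2

Define

$$u_t=x_t/\gamma_t,\qquad m_t=G_t-\mathbb E_tG_t-\xi_t,$$

$$b_t=(\mathbb E_tG_t-Hx_t)+\gamma_tHG_t-(\gamma_{t+1}^{-1}-\gamma_t^{-1})x_{t+1}.$$

Eq. (2) gives

$$u_{t+1}-u_t=-G_t+(\gamma_{t+1}^{-1}-\gamma_t^{-1})x_{t+1},\qquad Hx_{t+1}=Hx_t-\gamma_tHG_t.\tag{8}$$

The two right sides add up to $-(\xi_t+m_t+b_t)$. Summing over $t<n$ yields

$$\boxed{\,u_n+H\sum_{t=1}^nx_t=W_n,\qquad W_n:=u_0-\sum_{t=0}^{n-1}(\xi_t+m_t+b_t).\,}\tag{9}$$

Theorem 1 controls the terms in $u$, $m$ and $b$.

(i) We have $\|u_T\|_2\le C\gamma_T^{-1/2}\le CT^{\alpha/2}$, and $u_0$ is a constant.

(ii) Since $\mathbb E_t\xi_t=0$, we have $m_t=(G_t-\xi_t)-\mathbb E_t(G_t-\xi_t)$. These are martingale differences, and $\|m_t\|_2^2\le C\gamma_t$ by Eq. (6). By orthogonality, $\|\sum_{t<T}m_t\|_2\le CT^{(1-\alpha)/2}$.

(iii) By Eqs. (5) and (6), the first two terms of $b_t$ have expected norm at most $C\gamma_t$. For $t\ge1$, the third has expected norm at most $Ct^{\alpha-1}e_{t+1}\le Ct^{\alpha/2-1}$. Since $b_0$ is integrable, $\sum_{t<T}\mathbb E\|b_t\|\le C(T^{1-\alpha}+T^{\alpha/2})$.

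Take $n=T$ in Eq. (9) and multiply by $H^{-1}/\sqrt T$. The bounds (i)–(iii) give Eq. (3), whose right side tends to zero because $1/2<\alpha<1$.

Given $\mathcal S_0$, the vector $\xi_0$ has mean $\sum_iw_{0,i}g_i$ and covariance $\sum_iw_{0,i}^2S_i/E_i$. Since $\mathbb Ew_{0,i}^2=p_i^2/\nu$, the law of total covariance gives

$$\operatorname{Cov}(\xi_0)=S^*/\nu+D=\Sigma .$$

The IID CLT completes the proof. $\square$

### S3 Proofs of the corollaries

*Corollary 1.* The first claim follows from Theorem 2 because $H$ is invertible. Under uniform sampling, the indicators $\mathbb I(i\in\mathcal S_0)$ have variance $\nu(1-\nu)$ and pairwise covariance $-\nu(1-\nu)/(N-1)$. Therefore

$$D=\frac{1-\nu}\nu\Big(\sum_ip_i^2g_ig_i^\top-\frac1{N-1}\sum_{i\ne j}p_ip_jg_ig_j^\top\Big).$$

Since $\sum_ip_ig_i=0$, the second sum is the negative of the first. This gives the formula for $D$, and taking its trace gives the last claim. $\square$

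*Corollary 2.* We have $\sqrt T(\bar w_{T,i}-p_i)=O_P(1)$ and $\sum_ip_ig_i=0$. Hence Eq. (3) gives

$$\sqrt T(\tilde\theta_T-\theta^*)=-\frac1{\sqrt T}H^{-1}\sum_{t<T}\Big(\xi_t-\sum_iw_{t,i}g_i\Big)+o_P(1).$$

The summands equal $\xi_t-\mathbb E[\xi_t\mid\mathcal S_t]$. They are centered and IID with covariance $S^*/\nu$, so the IID CLT applies. $\square$

### S4 Proof of Theorem 3

By (ii), (iii) and Doob's inequality,

$$\mathbb E\max_{n\le T}\Big\|W_n+\sum_{t<n}\xi_t\Big\|=o(\sqrt T).$$

Apply Donsker's theorem to the vectors $-\xi_t$. It follows that $W_{\lfloor rT\rfloor}/\sqrt T\xrightarrow{\rm d}\Sigma^{1/2}B_p(r)$ and that Eq. (4) holds with $W$ in place of $Z$. By Eq. (9), it remains to prove that $\max_{n\le T}\|u_n\|=o_P(\sqrt T)$.

Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda>0$, and put $y_t=\langle v,u_t\rangle$. For $j\le n$, Eq. (9) gives

$$y_n=y_j+\langle v,W_n-W_j\rangle-\lambda\sum_{t=j+1}^n\gamma_ty_t .$$

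Fix a sample path and indices $s\le n$. Replacing $v$ by $-v$ if necessary, assume $y_n\ge0$. Let $j$ be the last index in $[s,n]$ with $y_j\le0$, or let $j=s$ if there is none. Then $y_j\le\|u_s\|$, and every term of the last sum is positive. Hence

$$|\langle v,u_n\rangle|\le\|u_s\|+\max_{s\le j\le n}\|W_n-W_j\|.\tag{10}$$

Fix an integer $q\ge1$ and put $h=\lceil T/q\rceil$. Apply Eq. (10) to an orthonormal eigenbasis, taking for $s$ the largest multiple of $h$ not exceeding $n$. Since $n-s\le h-1\le T/q$,

$$\frac1{\sqrt p}\max_{n\le T}\|u_n\|\le\sum_{a=0}^q\|u_{ah}\|+\max_{j,n\le T,\ |n-j|\le T/q}\|W_n-W_j\| .$$

For fixed $q$, the sum has expectation $O(T^{\alpha/2})=o(\sqrt T)$ by (i). Letting $T\to\infty$ and then $q\to\infty$, Eq. (4) for $W$ gives $\max_{n\le T}\|u_n\|=o_P(\sqrt T)$. $\square$
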